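# Fast Rates for Every Distribution: The Algorithm Can Supply the Central Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Manton, Aickelin and Zhu obtain $O(1/n)$ information-theoretic bounds under a central condition that is averaged over the output of the learning algorithm. We ask whether an algorithm can make this condition true on problems where the ordinary central condition is false. For real-analytic losses it can, with no convexity, identifiability or nondegeneracy assumption. One proper algorithm has excess risk, generalization error and individual-sample mutual information $O(1/n)$ under every distribution that has a risk minimizer. It satisfies the averaged condition unless the risk is constant. The constants depend on the distribution, as they must. No penalized empirical risk minimizer or Gibbs algorithm achieves this rate, even for a quartic loss. We also determine how much smoothness is needed. The result holds in a Denjoy–Carleman class exactly when the class is quasi-analytic. Every other class contains a convex loss on $[0,1]$ for which no rate faster than $n^{-1/2}$ holds under all distributions.

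## I. Introduction

The mutual information between a learned hypothesis $W$ and the training examples $Z_i$ controls the generalization error [1]–[3]. Such bounds usually decay as $n^{-1/2}$. To reach $1/n$, one normally assumes that the problem is easy, for instance through the central condition [4]–[6]:
$$
\log \mathbb E_{\mu}\big[e^{-\eta(\ell(w,Z)-\ell(w^*,Z))}\big]\le 0\qquad\text{for all } w. \tag{1}
$$
This is a property of the distribution and the loss, and the learner cannot influence it. It can fail when the risk has several minimizers or a degenerate one.

Wu et al. [7], [8] use instead an expected $(\eta,c)$-central condition, in which $w$ is drawn from the output distribution of the algorithm. Condition (1) holds in both examples of [7], so there the problem is still the source of the fast rate. Their definition nevertheless allows another possibility. *Can one algorithm satisfy the expected condition, and obtain the fast rate from it, whatever the distribution is?* Our answers are as follows.

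- Penalties and priors are not enough. For a polynomial loss of degree $2m$, every penalized empirical risk minimizer (ERM) and every Gibbs algorithm has a distribution on which its rate is no better than $n^{-m/(2m-1)}$.
- For analytic losses, and more generally quasi-analytic ones, we construct an algorithm that satisfies the condition and makes every term in the bound of [7] of order $1/n$. A variant has an explicit leading constant, which agrees with that of ERM on regular problems.
- Quasi-analyticity is the exact boundary. Beyond it, every algorithm is arbitrarily close to the slow rate on some fixed distribution, even for a convex loss in one variable.

## II. Problem formulation

Let $\mathcal S_n=(Z_1,\dots,Z_n)$ be i.i.d. from $\mu$, and let $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ be a loss. An algorithm maps $\mathcal S_n$, possibly at random, to $W\in\mathcal W$. It knows $\ell$ but not $\mu$. Write
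$$L_\mu(w)=\mathbb E_\mu[\ell(w,Z)],\qquad \hat L(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).$$
Given a minimizer $w^*$ of $L_\mu$, put $r(w,z)=\ell(w,z)-\ell(w^*,z)$. The generalization error, excess risk and empirical excess risk are
$$
\mathcal E(w)=L_\mu(w)-\hat L(w),\quad \mathcal R(w)=L_\mu(w)-L_\mu(w^*),\quad \hat{\mathcal R}(w)=\hat L(w)-\hat L(w^*).
$$
For $\eta>0$ and $0<c\le1$, the *expected $(\eta,c)$-central condition* [7] is
$$
\log\mathbb E_{P_W\otimes\mu}\big[e^{-\eta r(W,Z)}\big]\le-c\eta\,\mathbb E[\mathcal R(W)]. \tag{2}
$$

A *box* is a product of compact intervals of positive length. We write $\|f\|_{C^k(K)}$ for the largest absolute value on $K$ of a partial derivative of $f$ of order at most $k$.

**Definition 1 (Smooth Model).** The pair $(\mathcal W,\ell)$ is a *smooth model* if $\mathcal W$ is covered by the images of countably many maps $\phi_a:U_a\to\mathcal W$, called charts, with $U_a\subset\mathbb R^{d_a}$ open, such that:

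- $\ell_a(x,z):=\ell(\phi_a(x),z)$ is $C^\infty$ in $x$ and measurable in $z$;
- for some measurable $F:\mathcal Z\to[1,\infty)$, the ratio $\ell_a(x,z)/F(z)$ is bounded on $K\times\mathcal Z$ for every $a$ and every box $K\subset U_a$.

Charts need not be injective. For example, $[0,1]$ is covered by its interior and two constant maps.

To measure smoothness, let $M=(M_k)_{k\ge0}$ satisfy $1=M_0\le M_1$ and $M_k^2\le M_{k-1}M_{k+1}$. A smooth function belongs to the *Denjoy–Carleman class* $C^M$ if on each compact set there is a constant $B$ with
$$
|\partial^\alpha f|\le B^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\qquad\text{for all }\alpha. \tag{3}
$$
A loss is *of class $M$* if each $\ell_a(\cdot,z)$ satisfies (3) with $B$ independent of $z$. We then take $F=1$. The class is *quasi-analytic* if
$$
\sum_{k\ge0}\frac{M_k}{(k+1)M_{k+1}}=\infty. \tag{4}
$$
The choice $M_k=1$ gives the real-analytic functions. The class with $M_k=(\log(k+e))^{sk}$, $s\ge0$, is quasi-analytic exactly when $s\le1$. We use two classical facts [9], [10].

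- **(F1)** $C^M$ contains the polynomials, is closed under sums, products and composition, and satisfies the implicit function theorem.
- **(F2)** Under (4), a $C^M$ function whose Taylor series at a point is zero vanishes near that point.

**Definition 2 (Admissible Distribution).** A distribution $\mu$ is *admissible* if:

1. $\mathbb E[e^{\lambda F(Z)}]<\infty$ for some $\lambda>0$;
2. $\mathbb E\|\ell_a(\cdot,Z)\|_{C^k(K)}^4<\infty$ for all $a$, all $k$ and all boxes $K\subset U_a$;
3. $L_\mu$ has a minimizer $\phi_a(x)$ such that $L_\mu\circ\phi_a$ belongs to some quasi-analytic class near $x$.

By item 2, each $L_\mu\circ\phi_a$ is smooth and can be differentiated under the expectation. The bounds (3) are preserved by averaging over $z$. Hence, **for a loss of quasi-analytic class, every distribution that has a risk minimizer is admissible.**

## III. Main Results

Our starting point is the following bound.

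**Theorem 1 ([7, Theorem 4]).** *If (2) holds, then*
$$
\mathbb E[\mathcal R(W)]\le\frac1c\,\mathbb E[\hat{\mathcal R}(W)]+\frac1{c\eta n}\sum_{i=1}^nI(W;Z_i).
$$
*The same bound holds for $\mathbb E[\mathcal E(W)]$ with $(1-c)/c$ as the first coefficient.*

We say that Theorem 1 *certifies the fast rate* at $\mu$ if (2) holds for all $n$ with fixed $w^*,\eta,c$, and both $\mathbb E[\hat{\mathcal R}(W)]$ and $\max_iI(W;Z_i)$ are $O(1/n)$. The usual algorithms miss this rate on a simple problem.

**Example 1.** Fix an integer $m\ge2$. Let $\mathcal W=[-2,2]$, $z=(u,y)\in[0,1]\times\{-1,1\}$, and
$$
\ell(w,z)=(w-u)^{2m}-yw+2 .
$$
Under $\mu_\theta$, let $u=\theta$ and let $y$ be uniform. Then $w^*=\theta$ and $\mathcal R(w)=(w-\theta)^{2m}$. Moreover,
$$
\mathbb E[e^{-\eta r(w,Z)}]=e^{-\eta(w-\theta)^{2m}}\cosh(\eta(w-\theta)),
$$
which exceeds $1$ for $w\neq\theta$ near $\theta$. So (1) fails for every $\eta>0$.

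A *penalized ERM* outputs a minimizer of $\hat L+g_n$. Here $g_n:\mathcal W\to(-\infty,\infty]$ is not identically infinite, may be random, and is independent of the sample. This includes sieves and the regularized ERM of [7]. A *Gibbs algorithm* samples from a law proportional to $e^{-\gamma_n\hat L(w)}\pi_n(dw)$, for any sequences of priors $\pi_n$ and numbers $\gamma_n\ge0$.

**Theorem 2 (Penalties and Priors Are Not Enough).** *In Example 1, fix any penalized ERM or Gibbs algorithm. For almost every $\theta\in[0,1]$, under $\mu_\theta$,*
$$
\limsup_{n\to\infty}\ n^{m/(2m-1)}\,\mathbb E[\mathcal R(W)]>0 .
$$

**Example 2 (Continuing from Example 1).** The equation $L_\mu'=0$ has a multiple root at $\theta$, so noise moves its solution a long way. In contrast, $\theta$ is a simple root of $L_\mu^{(2m-1)}=0$, and the empirical version of this equation recovers it. The equation that should be solved depends on $\mu$, however, and in several variables it may be nonlinear in the derivatives.

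### A. Fast Rate Bound

We show that one countable list of equations serves all distributions. A *differential polynomial* $G$ is a polynomial with rational coefficients in $x_1,\dots,x_d$ and finitely many symbols $f_\alpha$. For smooth $f$, let $G[f](x)$ be its value at $f_\alpha=\partial^\alpha f(x)$.

**Definition 3 (Rule).** A *rule* consists of a chart $a$, a box $K\subset U_a$ with rational corners, and a vector $H$ of $d_a$ differential polynomials. For smooth $f$ on $U_a$, let
$$
\kappa(f)=\max\Big\{1,\ 2\max_{K}\|DH[f]\|\Big\},\qquad \Psi_f(x)=\Pi_K\big(H[f](x)/\kappa(f)\big).
$$
Here $DH[f]$ is the Jacobian in $x$, the norm is the operator norm, and $\Pi_K$ is Euclidean projection. The map $\Psi_f:K\to K$ is a $\frac12$-contraction. The output $T(f)$ of the rule is its fixed point.

**Lemma 1.** *(i) For every rule there is a $k$ such that, for every smooth $f$, some $C<\infty$ satisfies*
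$$|T(g)-T(f)|\le C\|g-f\|_{C^k(K)}\qquad\text{for all smooth } g.$$
*(ii) Suppose a smooth $f$ on $U_a$ attains its minimum at a point near which it belongs to a quasi-analytic class. Then $T(f)$ minimizes $f$ for some rule on the chart $a$.*

Enumerate the rules by $j=1,2,\dots$, and denote their charts, boxes and outputs by $\phi_j,K_j,T_j$. Fix the following objects, none of which depends on $\mu$.

- $K_j^+$ is a box in the domain of $\phi_j$ that contains $K_j$ in its interior.
- $b_j\ge1$ satisfies $\ell(\phi_j(x),z)\le b_jF(z)$ for all $x\in K_j^+$ and all $z$.
- $\Lambda_{j,n}$ is the grid obtained by cutting each edge of $K_j$ into $\lceil\sqrt n\rceil$ equal parts.
- $J_n$ is the largest $J\ge1$ with $\sum_{j\le J}|\Lambda_{j,n}|\le e^{\log^2n}$ and $\max_{j\le J}b_j\le\log n$, or $1$ if there is none. Note that $J_n\to\infty$.
- $\mathcal N_n=\bigcup_{j\le J_n}\phi_j(\Lambda_{j,n})$ and $\tau_n=n^{-1/2}\log^3n$.
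- $\pi$ is the law of $\phi_j(\text{center of }K_j)$ when $j$ has probability proportional to $2^{-j}b_j^{-2}$.

The algorithm has three steps. Ties are broken in a fixed order.

1. For each $j\le J_n$, let $X_j$ be the point of $\Lambda_{j,n}$ nearest to $T_j(\hat L\circ\phi_j)$.
2. Find the least $J\le J_n$ with $\hat L(\phi_J(X_J))\le\min_{\mathcal N_n}\hat L+\tau_n$, and set $W_0=\phi_J(X_J)$. If there is no such $J$, let $W_0$ minimize $\hat L$ on $\mathcal N_n$.
3. With probability $1-1/n$, output $W=W_0$. Otherwise output an independent draw from $\pi$.

**Theorem 3 (Fast Rate for Every Distribution).** *Consider this algorithm on any smooth model. For every admissible $\mu$ there are a risk minimizer $w^*$ and constants $C,\eta>0$ such that, for all $n$:*

1. *$\mathbb E[\mathcal R(W)]$, $|\mathbb E[\mathcal E(W)]|$ and $|\mathbb E[\hat{\mathcal R}(W)]|$ are at most $C/n$;*
2. *$I(W;\mathcal S_n)\le C$, and $I(W;Z_i)\le C/n$ for each $i$;*
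3. *if $L_\mu$ is not constant, the expected $(\eta,\frac12)$-central condition holds.*

**Corollary 1.** *Let $\mathcal W\subset\mathbb R^d$ be semialgebraic and $\mathcal Z\subset\mathbb R^p$ be compact. Suppose that $\ell$ is real-analytic on a neighborhood of $\mathcal W\times\mathcal Z$. Then one algorithm satisfies the conclusions of Theorem 3 for every $\mu$ that has a risk minimizer. If $\mathcal W$ is compact, this means every $\mu$.*

For bounded data, this covers networks of any depth with tanh, sigmoid or softplus activations, under squared or cross-entropy loss. The weights may be subject to norm, sparsity or rank constraints, and the model may be misspecified.

**Remark 1.** Items 1 and 2 are proved directly and also hold for the deterministic output $W_0$. Step 3 is used only for item 3. At a degenerate minimum, the excess risk of $W_0$ can be much smaller than the variance of its excess loss, and (2) can fail for that reason. Step 3 raises the excess risk to order $1/n$, which suffices because the variance is already $O(1/n)$.

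**Remark 2.** The constants cannot be uniform in $\mu$, since two hypotheses whose risks differ by $n^{-1/2}$ already force a minimax rate of $n^{-1/2}$. However, $W_0$ is always within $\tau_n$ of the empirical minimum on $\mathcal N_n$. It therefore keeps, up to $\tau_n$, the uniform convergence guarantee of ERM on that set. We make no claim of computational efficiency.

The enumeration may produce a large $C$, but one Newton step gives an explicit asymptotic constant. Suppose Step 2 finds $J$, and put $\hat f=\hat L\circ\phi_J$. Form $\hat A^\dagger$ from $\hat A=\nabla^2\hat f(X_J)$ by inverting the eigenvalues above $n^{-1/8}$ and replacing the others by zero. Let
$$
X'=X_J-\hat A^\dagger\nabla\hat f(X_J).
$$
Set $W_1=\phi_J(X')$ if $J$ exists and $X'\in K_J^+$. Otherwise set $W_1=W_0$.

**Theorem 4 (Leading Constant).** *For every admissible $\mu$ there are a chart $a$ and a point $x^*\in U_a$, with $\phi_a(x^*)$ a risk minimizer, such that*
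$$
\lim_{n\to\infty}n\,\mathbb E[\mathcal R(W_1)]=\tfrac12\operatorname{tr}(A^+\Sigma).
$$
*Here $A=\nabla^2(L_\mu\circ\phi_a)(x^*)$, $A^+$ is its pseudoinverse, and $\Sigma=\operatorname{Cov}(\nabla_x\ell_a(x^*,Z))$.*

Suppose $\mathcal W\subset\mathbb R^d$ is open, the chart is the identity, and the minimizer is unique and nondegenerate. Then this is the classical constant for ERM [11, Ch. 5].

**Example 3.** In the Gaussian mean problem of [7], $\ell(w,z)=(w-z)^2$ and $Z$ has variance $\sigma_N^2$. The distribution is admissible with $F(z)=1+z^2$. Here $A=2$ and $\Sigma=4\sigma_N^2$, so $\mathbb E[\mathcal R(W_1)]\sim\sigma_N^2/n$, as for the sample mean.

### B. Slow Rate Bound

The algorithm only uses derivatives, so one might expect infinite differentiability to suffice. In fact the conclusion fails as soon as (4) does.

**Theorem 5 (Slow Rate without Quasi-Analyticity).** *Suppose the series in (4) converges. There is a loss of class $M$ on $\mathcal W=[0,1]$, convex in $w$ and with values in $[0,3]$, that has the following property. For every algorithm and every positive sequence $\rho_n\to0$, some fixed $\mu$ with a risk minimizer satisfies*
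$$
\mathbb E[\mathcal R(W)]\ge\rho_n/\sqrt n\qquad\text{for infinitely many } n .
$$

**Corollary 2.** *The following are equivalent.*

*(a) The class $C^M$ is quasi-analytic.*

*(b) Every smooth model with a loss of class $M$ has an algorithm for which Theorem 1 certifies the fast rate at every $\mu$ whose risk is nonconstant and has a minimizer.*

*(c) Every such model has an algorithm and a positive sequence $\rho_n\to0$ such that $\mathbb E[\mathcal R(W)]=O(\rho_n/\sqrt n)$ at every $\mu$ with a risk minimizer.*

Thus no Denjoy–Carleman class has an intermediate worst-case rate. Table I collects the results.

**Table I. Rates valid under every distribution with a risk minimizer**

| Loss | Algorithm | Excess risk |
|---|---|---|
| Polynomial loss of Example 1 | Any penalized ERM or Gibbs algorithm | Not $o(n^{-m/(2m-1)})$ |
| Any loss of quasi-analytic class | Steps 1–3 | $O(1/n)$ |
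| Some convex loss in each other class | Any | No rate faster than $n^{-1/2}$ |

### C. Connection to other works

The closest works are [7], [8], which introduce (2) and prove Theorem 1. They treat the condition and the bound $I(W;Z_i)=O(1/n)$ as assumptions to be checked in examples, whereas Theorem 3 obtains both by construction. Other fast rates for proper learners assume a central or Bernstein condition [4]–[6], [12], or nondegenerate critical points [13]. Weaker growth conditions give intermediate rates [14]. For analytic models, Watanabe derives $1/n$ learning curves under an additional condition on the distribution, and shows that the curves can change when it fails [15]. Corollary 1 needs none of these conditions.

The offset condition of [16] also depends on the algorithm. On nonconvex classes it is met by improper procedures that use curvature of the loss in the prediction. Our output stays in $\mathcal W$. Lower bounds for nonconvex classes such as [17] let the distribution vary with $n$, so they are consistent with Theorem 3.

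Rates with distribution-dependent constants are the subject of universal learning [18], [19]. The proof of Theorem 5 uses the random-branch method of that literature. For agnostic classification by ERM, Hanneke and Xu [20] find the three rates $e^{-n}$, $o(n^{-1/2})$ and arbitrarily slow. We are not aware of an earlier link between such rates and quasi-analyticity.

Several ingredients have precedents. Step 2 is a selection device in the spirit of Hodges' estimator [11, Ch. 8]. A related gap between pointwise and minimax rates is known for finite mixtures [21]. Adding derivative equations to make a root simple is called deflation in numerical analysis [22]. Lee and Liao [23] use such equations to restore $\sqrt n$-consistency when the form of the degeneracy is known. The maximal-rank argument for Lemma 1(ii) is of the kind used by Wilkie [24] to find regular zeros in rings closed under differentiation.

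## Appendix

### A. Proof of Theorem 2

Let $\delta=\frac1{16}n^{-1/(4m-2)}$ and
$$
\Theta_n=\{\theta\in[0,1]:\ \mathbb P_\theta(|W-\theta|>\delta)<3/64\}.
$$
We first show that $\theta$ and $\theta'=\theta+3\delta$ cannot both lie in $\Theta_n$. Suppose they do. Let $B$ and $B'$ be the closed intervals of radius $\delta$ around them, and let $\bar y$ be the sample mean of the $y_i$.

Since $\mathbb E[(\sqrt n\bar y)^4]\le3$, the Paley–Zygmund inequality gives $\mathbb P(n\bar y^2\ge\frac14)\ge\frac3{16}$. By symmetry, each of the events $\{\bar y\ge\frac1{2\sqrt n}\}$ and $\{\bar y\le-\frac1{2\sqrt n}\}$ has probability at least $\frac3{32}$. So there are a sample $s$ from $\mu_\theta$ in the first event and a sample $s'$ from $\mu_{\theta'}$ in the second with
$$
\mathbb P(W\in B\mid s)>\tfrac12,\qquad\mathbb P(W\in B'\mid s')>\tfrac12. \tag{5}
$$
For $w\in B$ and $w'\in B'$ we have $w'-w\ge\delta$ and $|w'-\theta|,|w-\theta'|\le4\delta$. Hence
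$$
\hat L_s(w')+\hat L_{s'}(w)-\hat L_s(w)-\hat L_{s'}(w')\le2(4\delta)^{2m}-\delta/\sqrt n<0, \tag{6}
$$
where the last step uses $16^{2m-1}>2\cdot4^{2m}$.

For a penalized ERM, (5) provides one realization of the internal randomness for which $s$ yields some $w\in B$ and $s'$ yields some $w'\in B'$. Adding the two optimality inequalities cancels the penalty and contradicts (6).

For a Gibbs algorithm, exponentiate (6) and integrate over $B\times B'$ against $\pi_n\otimes\pi_n$. This gives
$$
\mathbb P(B'\mid s)\,\mathbb P(B\mid s')\ge\mathbb P(B\mid s)\,\mathbb P(B'\mid s')>\tfrac14.
$$
But $B$ and $B'$ are disjoint, so by (5) both factors on the left are below $\frac12$.

Thus $\Theta_n$ is disjoint from its translate by $3\delta$, and $2|\Theta_n\cap I|\le|I|+3\delta$ for every interval $I$. By Fatou's lemma, $\liminf_n\Theta_n$ occupies at most half of every interval. It is therefore null, by the Lebesgue density theorem. Almost every $\theta$ lies outside $\Theta_n$ for infinitely many $n$, and for those $n$,
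$$
\mathbb E[\mathcal R(W)]\ge\tfrac3{64}\delta^{2m}=\tfrac3{64}16^{-2m}n^{-m/(2m-1)}.\qquad\blacksquare
$$

### B. Proof of Lemma 1

*Part (i).* Let $k$ be one more than the highest order of derivative in $H$, and put $\epsilon=\|g-f\|_{C^k(K)}$. If $\epsilon>1$, the claim follows because $K$ is bounded.

If $\epsilon\le1$, then $H[g]-H[f]$ and its Jacobian are $O(\epsilon)$ on $K$, since polynomials are Lipschitz on bounded sets. Hence $|\kappa(g)-\kappa(f)|=O(\epsilon)$. As $\kappa\ge1$, we get $\sup_K|\Psi_g-\Psi_f|=O(\epsilon)$. The claim follows from
$$
|T(g)-T(f)|\le\sup_K|\Psi_g-\Psi_f|+\tfrac12|T(g)-T(f)|.
$$

*Part (ii).* Write $d=d_a$. Let $U\subset U_a$ be an open set that contains a minimizer and on which $f\in C^M$, where $M$ satisfies (4). Let $\mathcal D$ be the ring of all functions $G[f]$ on $U$. It contains $f$, the coordinates and the rationals, and it is closed under partial differentiation.

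For $p\ge0$, the shifted sequence $M^{(p)}_k=M_{k+p}/M_p$ also satisfies our standing assumptions and (4). Since $(k+p)!\le2^{k+p}k!\,p!$, all derivatives of $f$ of order at most $p$ belong to $C^{M^{(p)}}$. By (F1), any finitely many elements of $\mathcal D$ therefore lie in a common quasi-analytic class.

Choose a minimizer $x^\circ\in U$ and functions $g_1,\dots,g_q\in\mathcal D$ that vanish at $x^\circ$ and have linearly independent gradients there. Make the choice so that $q\ge0$ is as large as possible, over all minimizers in $U$. We claim that $q=d$.

Suppose $q<d$. After renumbering the coordinates,
$$\Delta=\det\frac{\partial(g_1,\dots,g_q)}{\partial(x_1,\dots,x_q)}$$
is nonzero at $x^\circ$. For $q=0$ we take $\Delta=1$. Near $x^\circ$, the common zero set of the $g_i$ is a graph $\gamma(y)=(\chi(y),y)$, where $y=(x_{q+1},\dots,x_d)$ and $\gamma(y^\circ)=x^\circ$. For $h\in\mathcal D$ and $s>q$, define
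$$
D_sh=\det\frac{\partial(g_1,\dots,g_q,h)}{\partial(x_1,\dots,x_q,x_s)}\in\mathcal D .
$$
On the graph, add $\partial_s\chi_l$ times column $l$ to the last column, for each $l\le q$. Because $g_i\circ\gamma=0$, the last column becomes $(0,\dots,0,\partial_s(h\circ\gamma))$. Thus
$$
(D_sh)\circ\gamma=(\Delta\circ\gamma)\ \partial_s(h\circ\gamma). \tag{7}
$$

Let $\mathcal I=\{h\in\mathcal D:h(x^\circ)=0\}$. If some $h\in\mathcal I$ had $D_sh(x^\circ)\ne0$, we could append $h$ to $g_1,\dots,g_q$, contrary to maximality. Hence $D_s\mathcal I\subset\mathcal I$.

It follows that $h\circ\gamma$ has zero Taylor series at $y^\circ$ for every $h\in\mathcal I$. Indeed, the values at $y^\circ$ vanish. Suppose that all derivatives of order at most $k$ vanish there, for every $h\in\mathcal I$. Apply this to $D_sh$ and divide (7) by $\Delta\circ\gamma$. The derivatives of order $k+1$ then vanish too.

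Since $x^\circ$ is an interior minimizer, $\partial_if\in\mathcal I$ for every $i$. By (F1), the functions $(\partial_if)\circ\gamma$ belong to a quasi-analytic class. By (F2), they vanish near $y^\circ$. So $f\circ\gamma$ is constant near $y^\circ$, and all nearby points of the graph are minimizers.

Choose such a point with $\Delta\ne0$ and with rational last coordinate $t$. The function $g_{q+1}=x_d-t\in\mathcal D$ vanishes there, and $D_dg_{q+1}=\Delta\ne0$. This contradicts maximality and proves $q=d$.

We now have a vector $G$ of differential polynomials such that $G[f](x^\circ)=0$ and $DG[f](x^\circ)$ is invertible. Choose a rational matrix $Q$ with $\|I-Q\,DG[f](x^\circ)\|<\frac14$, and put $H=x-QG$. On a small enough rational box $K$ containing $x^\circ$, we have $\|DH[f]\|\le\frac12$. Then $\kappa(f)=1$ and $\Psi_f(x^\circ)=x^\circ$. Hence $T(f)=x^\circ$. $\blacksquare$

### C. Proof of Theorem 3

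Constants may depend on the model and on $\mu$, but not on $n$. Every quantity bounded below is finite for each $n$, so it suffices to prove the upper bounds for large $n$.

Write $f_j=L_\mu\circ\phi_j$, $\hat f_j=\hat L\circ\phi_j$ and $x_j=T_j(f_j)$. By Lemma 1(ii), there is a least index $j^*$ for which $\phi_{j^*}(x_{j^*})$ minimizes $L_\mu$. Set $x^*=x_{j^*}$ and $w^*=\phi_{j^*}(x^*)$. We drop the subscript $j^*$ from $\phi,f,\hat f,K,X$. The domain of $\phi$ is open, so $\nabla f(x^*)=0$ and
$$
\mathcal R(\phi(x))\le C|x-x^*|^2\qquad(x\in K). \tag{8}
$$

*Accuracy of each rule.* On an interval $I$ we have $\sup_I|h|\le|I|^{-1}\int_I|h|+\int_I|h'|$. Applying this in each coordinate, and then Hölder's inequality, gives
$$
\|h\|^4_{C^k(K')}\le C\sum_{|\alpha|\le k+d}\int_{K'}|\partial^\alpha h|^4
$$
on any box $K'\subset\mathbb R^d$. The average of $n$ i.i.d. centered variables $\xi_i$ has fourth moment at most $3\,\mathbb E[\xi_1^4]/n^2$. By admissibility and Lemma 1(i), for fixed $j$ and $k$,
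$$
\mathbb E\|\hat f_j-f_j\|^4_{C^k(K_j^+)}=O(n^{-2}),\qquad\mathbb E|X_j-x_j|^4=O(n^{-2}). \tag{9}
$$
The second bound also uses that rounding moves a point by $O(n^{-1/2})$.

*Selection of the rule.* Take $n$ large enough that $j^*\le J_n$ and both inequalities defining $J_n$ hold. Let $\Omega$ be the event that

- (a) $|\hat L-L_\mu|\le\tau_n/3$ on $\mathcal N_n$;
- (b) $\mathcal R(\phi(X))\le\tau_n/3$;
- (c) $\mathcal R(\phi_j(X_j))>2\tau_n$ for all $j<j^*$.

On $\mathcal N_n$ we have $0\le\ell\le F\log n$, and $F$ has an exponential moment. By Bernstein's inequality and a union bound, (a) fails with probability at most $2\exp(\log^2n-c'\log^4n)$ for some $c'>0$. By (8), (9) and Markov's inequality, (b) fails with probability $O(n^{-2}\tau_n^{-2})$. For $j<j^*$, the function $\mathcal R\circ\phi_j$ is bounded away from zero near $x_j$. So (c) fails with probability $O(n^{-2})$. Altogether,
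$$
\mathbb P(\Omega^c)\le\frac{C}{n\log^6n}. \tag{10}
$$
On $\Omega$, with $L^*=L_\mu(w^*)$,
$$
L^*-\tfrac13\tau_n\le\min_{\mathcal N_n}\hat L\le\hat L(\phi(X))\le L^*+\tfrac23\tau_n,
$$
while $\hat L(\phi_j(X_j))>L^*+\frac53\tau_n$ for $j<j^*$. Hence Step 2 selects $J=j^*$, and $W_0=\phi(X)$ on $\Omega$.

*Excess risk and second moment.* Put $\eta_0=\lambda/(2b_{j^*})$ and
$$
v(w)=\mathbb E\big[r(w,Z)^2e^{\eta_0\ell(w^*,Z)}\big].
$$
For $x\in K$ we have $|r(\phi(x),z)|\le C\|\ell(\phi(\cdot),z)\|_{C^1(K)}|x-x^*|$. The Cauchy–Schwarz inequality and admissibility give $v(\phi(x))\le C|x-x^*|^2$. Also, $\mathcal R(w)+v(w)\le Cb^2$ whenever $\ell(w,\cdot)\le bF$ with $b\ge1$. By (8)–(10),
$$
\mathbb E[\mathcal R(W_0)+v(W_0)]\le C\,\mathbb E|X-x^*|^2+C\,\mathbb P(\Omega^c)\log^2n\le C/n .
$$
The weights defining $\pi$ ensure that $\mathbb E_\pi[\mathcal R+v]<\infty$. Therefore, for all $n$,
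$$
\mathbb E[\mathcal R(W)]+\mathbb E[v(W)]\le C_0/n. \tag{11}
$$

*Generalization error.* On $\Omega$,
$$
|\mathcal E(W_0)-\mathcal E(w^*)|\le C\|\hat f-f\|_{C^1(K)}|X-x^*|,
$$
and the right side has expectation $O(1/n)$ by (9). On $\Omega^c$, the left side is at most $(\bar F+\mathbb EF)\log n$, where $\bar F=\frac1n\sum_iF(Z_i)$. By (10),
$$
\mathbb E[(\bar F+\mathbb EF)\mathbf 1_{\Omega^c}]\le2\,\mathbb EF\ \mathbb P(\Omega^c)+\sqrt{\operatorname{Var}(F)\,\mathbb P(\Omega^c)/n}\le\frac C{n\log^3n}.
$$
Both $w^*$ and the independent draw from $\pi$ have zero expected generalization error. Hence $|\mathbb E[\mathcal E(W)]|\le C/n$. The identity $\mathbb E[\hat{\mathcal R}(W)]=\mathbb E[\mathcal R(W)]-\mathbb E[\mathcal E(W)]$ completes item 1.

*Mutual information.* Write $\mathsf H$ for Shannon entropy. Let $N\in\mathbb Z^d$ be the position of $X$, counted in grid steps from the grid point nearest $x^*$. By (9), $\mathbb E|N|^2\le C$. Comparing the law of $N$ with the law proportional to $e^{-|u|^2}$ gives
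$$
\mathsf H(X)\le\mathbb E|N|^2+\log\sum_{u\in\mathbb Z^d}e^{-|u|^2}\le C .
$$
Consequently,
$$
I(W;\mathcal S_n)\le\mathsf H(W_0)\le\mathsf H(X)+\log2+\mathbb P(\Omega^c)\log|\mathcal N_n|\le C .
$$
Independence of the examples gives $\sum_iI(W;Z_i)\le I(W;\mathcal S_n)$. The summands are equal because the algorithm is symmetric in the sample. This proves item 2.

*Central condition.* For real $t$, $e^{-t}\le1-t+\frac12t^2e^{\max\{-t,0\}}$. Since $\ell\ge0$, we have $\max\{-r(w,z),0\}\le\ell(w^*,z)$. Thus, for $0<\eta\le\eta_0$, (11) yields
$$
\log\mathbb E_{P_W\otimes\mu}[e^{-\eta r}]\le-\eta\,\mathbb E[\mathcal R(W)]+\frac{\eta^2C_0}{2n}.
$$
The centers of rational boxes are dense in every chart. So if $L_\mu$ is not constant, continuity gives $\rho:=\mathbb E_\pi[\mathcal R]>0$. Step 3 ensures $\mathbb E[\mathcal R(W)]\ge\rho/n$. Taking $\eta=\min\{\eta_0,\rho/C_0\}$ proves (2) with $c=\frac12$ for all $n$. $\blacksquare$

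### D. Proof of Corollary 1

A semialgebraic set is a finite union of points and images of open cubes under real-analytic maps [25, Prop. 2.9.10]. Use these maps as charts, with constant maps for the points. Each $\ell_a$ is analytic near the compact set $K\times\mathcal Z$, for every compact $K\subset U_a$. Cauchy's estimates give (3) with $M_k=1$, uniformly in $z$. So every $\mu$ with a risk minimizer is admissible, and Theorem 3 applies. If $\mathcal W$ is compact, the continuous function $L_\mu$ has a minimizer. $\blacksquare$

### E. Proof of Theorem 4

We keep the notation of Appendix C and use the chart and the point $x^*$ of rule $j^*$. Let
$$
S=\|\hat f-f\|_{C^3(K^+)}+|X-x^*|,\qquad\Omega'=\Omega\cap\{S\le n^{-1/5}\}.
$$
By (9), $\mathbb E[S^4]=O(n^{-2})$. Together with (10), this gives $\mathbb P(\Omega'^c)=o(1/(n\log n))$. Since $\mathcal R(W_1)\le C\log n$ always, the event $\Omega'^c$ contributes $o(1/n)$ to the expected excess risk. The estimates that follow are uniform on $\Omega'$.

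We have $\|\hat A-A\|=O(S)=o(n^{-1/8})$, and $A$ is positive semidefinite. Let $\sigma$ be its least positive eigenvalue, or $1$ if $A=0$. Fix a continuous function $h$ with $h(t)=0$ for $t\le\sigma/4$ and $h(t)=1/t$ for $t\ge\sigma/2$. By Weyl's inequality, $\hat A^\dagger=h(\hat A)$ for large $n$. Hence $\hat A^\dagger=A^++o(1)$.

Put $\xi=\nabla\hat f(x^*)$, so that $|\xi|=O(S)$. Taylor's theorem gives $\nabla\hat f(X)=\xi+A(X-x^*)+O(S^2)$. Therefore
$$
X'-x^*=(I-A^+A)(X-x^*)-A^+\xi+o(S).
$$
In particular, $X'\in K^+$ for large $n$. The first term lies in the kernel of $A$, so
$$
\mathcal R(W_1)=\tfrac12(X'-x^*)^\top A(X'-x^*)+O(S^3)=\tfrac12\xi^\top A^+\xi+o(S^2).
$$
The vector $\xi$ has mean zero and covariance $\Sigma/n$, so $\mathbb E[\xi^\top A^+\xi]=\operatorname{tr}(A^+\Sigma)/n$. Finally, $\mathbb E[S^2]=O(1/n)$, and $\mathbb E[|\xi|^2\mathbf 1_{\Omega'^c}]=o(1/n)$ by the Cauchy–Schwarz inequality. Taking expectations proves the claim. $\blacksquare$

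### F. Proof of Theorem 5

*A smooth hinge.* We use the classical infinite convolution [26, Sec. 1.3]. Since the series in (4) converges, there are positive numbers $t_k\to\infty$ such that
$$
s_k=\frac{t_kM_k}{(k+1)M_{k+1}}\quad\text{satisfies}\quad\sum_{k\ge0}s_k=1 .
$$
Let $\Xi$ be a sum of independent variables, uniform on the intervals $[0,s_k]$. Put $\Phi(t)=\mathbb E(t-\Xi)_+$. This function is convex, and $\Phi'$ is the distribution function of $\Xi\in[0,1]$.

Differentiating a convolution with the uniform density on $[0,s]$ produces a difference quotient, which multiplies the supremum norm by at most $2/s$. Hence $\Phi$ is smooth and
$$
\|\Phi^{(k+1)}\|_\infty\le\frac{2^k}{s_0\cdots s_{k-1}}=\frac{2^kk!\,M_k}{t_0\cdots t_{k-1}}. \tag{12}
$$
As $\Xi$ is not constant, $\zeta:=\min_t\mathbb E|t-\Xi|>0$.

*The loss.* For a binary word $v$ of length $j\ge0$, let $I_v\subset[0,1]$ be the corresponding interval of the middle-thirds construction. Its left and right thirds are $I_{v0}$ and $I_{v1}$. Let $\delta_j=3^{-j-1}$, let $c_v$ be the left endpoint of its middle third, and put
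$$
h_v(w)=\delta_j\,\Phi\big((w-c_v)/\delta_j\big).
$$
On $[0,1]$ we have $0\le h_v\le1$. By (12) and $t_k\to\infty$, there is $\beta_j\in(0,\frac12]$ with $\beta_j\|h_v^{(k)}\|_\infty\le k!M_k$ for all $k\ge1$ and all $v$ of length $j$. For $z=(v,y)$ with $y\in\{-1,1\}$, define
$$
\ell(w,z)=\beta_{|v|}h_v(w)-yw+1 .
$$
This loss is convex in $w$, takes values in $[0,3]$, and satisfies $|\partial_w^k\ell|\le3\,k!M_k$ on $[0,1]$. It does not depend on the algorithm or on $(\rho_n)$.

*The distributions.* Put $n_0=1$. For $j\ge1$, choose $n_j>n_{j-1}$ so large that
$$
\rho_{n_j}\le\frac{\zeta\delta_j}{16},\qquad p_j:=\frac1{4\beta_j\sqrt{n_j}}\le\frac{2^{-j}}{4n_{j-1}} .
$$
Let $p_0=1-\sum_{j\ge1}p_j$ and $\epsilon_j=p_j\beta_j$. For $\omega\in\{0,1\}^{\mathbb N}$, let $\omega|j$ denote its prefix of length $j$. Under $\mu_\omega$, the components $V$ and $Y$ of $Z$ are independent, with
$$
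\mathbb P(V=\omega|j)=p_j,\qquad\mathbb E[Y]=\sum_{j\ge0}\omega_{j+1}\epsilon_j\in[0,\tfrac12].
$$
For a word $v$ of length $j$ and $t=(w-c_v)/\delta_j$, define
$$
e_{v,0}(w)=\delta_j\,\mathbb E(t-\Xi)_+,\qquad e_{v,1}(w)=\delta_j\,\mathbb E(\Xi-t)_+ .
$$
The function $e_{v,b}$ is nonnegative, vanishes on $I_{vb}$, and differs from $h_v(w)-bw$ by a constant. So the point in $\bigcap_jI_{\omega|j}$ minimizes $L_{\mu_\omega}$, and
$$
\mathcal R_\omega=\sum_{j\ge0}\epsilon_j\,e_{\omega|j,\ \omega_{j+1}},\qquad e_{v,0}+e_{v,1}\ge\zeta\delta_{|v|}. \tag{13}
$$

*Testing one bit.* Fix $j\ge1$ and $n=n_j$. Let $\omega$ and $\omega'$ differ only in coordinate $j+1$. The two laws of $(V_1,\dots,V_n)$ are within total variation distance $n_j\sum_{i>j}p_i\le\frac14$.

The two means of $Y$ lie in $[0,\frac12]$ and differ by $\epsilon_j=1/(4\sqrt{n_j})$. The $\chi^2$-divergence between the two laws of $Y$, and hence their relative entropy, is at most $\frac43\epsilon_j^2$. By Pinsker's inequality, the two laws of $(Y_1,\dots,Y_n)$ are also within distance $\frac14$.

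The two laws of $W$ therefore have common mass at least $\frac12$. By (13),
$$
\mathbb E_\omega[\mathcal R_\omega(W)]+\mathbb E_{\omega'}[\mathcal R_{\omega'}(W)]\ge\frac{\epsilon_j\zeta\delta_j}2=\frac{\zeta\delta_j}{8\sqrt{n_j}}\ge\frac{2\rho_{n_j}}{\sqrt{n_j}} .
$$

Let $E_j$ be the set of $\omega$ whose expected excess risk at sample size $n_j$ is at least $\rho_{n_j}/\sqrt{n_j}$. It is closed, because this risk is continuous in $\omega$. It contains a member of every pair $\{\omega,\omega'\}$ as above, so it has probability at least $\frac12$ under fair coin tossing. Hence $\limsup_jE_j$ also has probability at least $\frac12$. Any $\omega$ in this set gives the required distribution. $\blacksquare$

### G. Proof of Corollary 2

Theorem 3 shows that (a) implies (b). Under (b), Theorem 1 gives excess risk $O(1/n)$ when the risk is nonconstant, and the excess risk is zero otherwise. So (c) holds with $\rho_n=n^{-1/2}$. If (a) fails, apply Theorem 5 with the sequence $\sqrt{\rho_n}$. For its loss, no algorithm has excess risk $O(\rho_n/\sqrt n)$ at every $\mu$, so (c) fails. $\blacksquare$
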